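# Stoat: Accelerated Federated Full-Parameter Tuning for the Communication Cost of One Compressed Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Shared randomness lets federated clients tune every parameter of a large model while exchanging only a few scalars. Ferret (Shu et al., 2025) asked whether this can be done without losing the computational and round efficiency of uncompressed first-order training. We answer this question for convex losses with *sign-transmitted optimistic accelerated tuning* (Stoat). With $N$ heterogeneous clients, $R$ rounds, $T$ local gradients per round ($NT\ge R$) and $K$ broadcast **bits** per round, its excess loss is

$$O\!\left(\frac{\beta D^2}{R^2}+\frac{\sigma D}{\sqrt{NTR}}+\frac{\tau D^2}{KR}\right).$$

Here $\beta$ is the smoothness, $\sigma^2$ is the gradient variance, $D$ bounds the distance to a reference model, and $\tau$ measures the sensitivity of that one model to Gaussian weight noise. The first two terms are the optimal uncompressed rate. The third is the error of merely describing a known solution in $KR$ bits. The model dimension does not appear. We prove lower bounds for all three terms against arbitrary protocols. In particular, improving the first term by more than a constant requires a number of bits exponential in $\tau/(\beta R)$.

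## 1 Introduction

Federated tuning of large language models (LLMs) is limited by communication, since one update can have billions of coordinates. Ferret (Shu et al., 2025) computes first-order updates locally and transmits their projections onto $K$ shared random bases. Its experiments suggest that a few thousand scalars per round retain much of the speed of uncompressed training.

The available theory does not establish this combination. Ferret's convergence theorem is independent of the dimension $d$, but it does not hold as stated (Remark 1). Valid dimension-free guarantees exist when the Hessian has small trace. For convex losses, CORE (Yue et al., 2023) reaches error $\epsilon$ with $O(\operatorname{tr}(\mathbf A)D^2/\epsilon)$ scalars if one matrix $\mathbf A$ dominates every Hessian. It uses $\beta D^2/\epsilon$ rounds, the square of what Nesterov's method needs, and its accelerated variant is analyzed for quadratics. The obstacle is that momentum accumulates the noise in sketched gradients.

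We therefore keep the momentum out of the communication channel. Each client accumulates its own full gradients, and only the movement of the public model is sketched. The resulting noise has a cost proportional to the Hessian trace at the current iterate. We cancel that cost by evaluating gradients at perturbed weights, so no trace bound is needed along the trajectory.

Our contributions are:

- **An additive convergence rate.** Stoat keeps the optimal round and statistical rates of uncompressed training. Its communication over the *entire run* is that of one compressed model (Thm. 1). To our knowledge, this is new for general smooth convex losses even under a global trace bound.
- **Matching lower bounds.** The download is optimal up to a constant and the upload up to a logarithm (Thm. 2). When $\tau/\beta$ exceeds $R$ by a logarithmic factor, the rounds are optimal even with unlimited local computation (Thm. 3).
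- **Efficient and private reconstruction.** A block-wise version needs $O(d\log d)$ projection time per round, and the quantization noise itself gives differential privacy (Props. 1–3).

## 2 Problem Setup

We minimize $\mathcal L=\frac1N\sum_{i=1}^N\mathcal L^{(i)}$ over $\mathbb R^d$, with the pre-trained model at $w_0=0$. Each $\mathcal L^{(i)}$ is convex and $\beta$-smooth. Client $i$ can draw independent unbiased gradients of $\mathcal L^{(i)}$ with variance at most $\sigma^2$. The clients need not be similar. We write $G$ for a bound on $\|\nabla\mathcal L^{(i)}\|$, which affects only a logarithm in the upload size.

In each round, every client sends a self-delimiting bit string to the server, and the server broadcasts one back. All parties share a source of randomness.

Throughout, $Z\sim\mathcal N(0,I_d)$. We call a reference model $u$ **$\tau$-flat** if

$$\mathbb E\,\mathcal L(u+sZ)\le\mathcal L(u)+\tfrac12\tau s^2\qquad\text{for all }s\ge0. \tag{1}$$

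The *excess loss* of an output $\hat w$ is $\mathbb E\mathcal L(\hat w)-\mathcal L(u)$, where $u$ is $\tau$-flat and $\|u\|\le D$. The point $u$ need not be a minimizer.

A global bound $\operatorname{tr}\nabla^2\mathcal L\le\tau$ implies (1). For example, a linearized network with Jacobian $J_x$ and cross-entropy loss has $\tau\le\mathbb E\|J_x\|_F^2$. Condition (1) can also be far weaker. The $\beta$-smooth Moreau envelope of $\frac\beta2\|w\|_\infty^2$ is $O(\beta\log d)$-flat at $0$, although its Hessian trace at $(1,\dots,1)$ is at least $\beta(d-1)$.

Even for a party that knows the loss, describing a model with excess loss $\epsilon$ can take $\Omega(\tau D^2/\epsilon)$ bits (Thm. 2). This gives Ferret's question a precise form:

> *Can heterogeneous clients find such a model at the speed of uncompressed accelerated training, while communicating about as much as it takes to describe it?*

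## 3 The Stoat Algorithm

### 3.1 Overview of Stoat

Set $A_r=r(r+1)/2$, $s_0=0$, $s_r=1/\sqrt r$ for $r\ge1$, and

$$\frac1\eta=15\beta\Big(1+\frac R{NT}\Big)+\frac\sigma D\sqrt{\frac{3R^3}{NT}},\qquad \lambda=\frac D\eta,\qquad \nu^2=\frac{\pi D^2}{2K},\qquad\Sigma=\nu I. \tag{2}$$

Round $r=1,\dots,R$ has three steps, and the output is $w_R$.

**Step ①: Local Updates.** Client $i$ computes $T$ stochastic gradients at points $w_{r-1}+s_{r-1}\Sigma Z$, with a fresh private $Z$ for each. Let $g^{(i)}_{r-1}$ be their mean. The client forms its private momentum

$$m_r^{(i)}=\sum_{j=1}^{r-1}j\,g_j^{(i)}+r\,g_{r-1}^{(i)}.$$

We write $g_r$ and $m_r$ for the averages over clients. No party ever holds these averages.

**Step ②: Projected Updates.** All parties generate the same fresh bases $v_1,\dots,v_K\sim\mathcal N(0,I_d)$. Client $i$ uploads the $K$ numbers $\langle v_k,m_r^{(i)}\rangle$, quantized as in Sec. 3.2.

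**Step ③: Global Aggregation.** For each $k$, the server averages the decoded numbers and broadcasts the sign $b_k$ of the result. Everyone sets

$$q_r=-\frac{\nu}{\sqrt K}\sum_{k=1}^K b_kv_k,\qquad w_r=\frac{A_{r-1}w_{r-1}+r\,q_r}{A_r}. \tag{3}$$

The algorithm does not use $\tau$. Its final model is determined by the shared randomness and $KR$ bits.

### 3.2 Update Projection and Reconstruction

**Quantization.** We use a dithered quantizer with exactly Gaussian error (Wilson, 2000; Hegazy et al., 2024). For each scalar $a$, the client and the server share fresh independent variables $U\sim\mathrm{Unif}[-\frac12,\frac12]$ and $\chi$, where $\chi$ is the norm of a standard Gaussian in $\mathbb R^3$. With step $\gamma=2\lambda\sqrt N\chi$, the client sends the integer $j=\operatorname{round}(a/\gamma+U)$ in an Elias code. The server decodes it as $\gamma(j-U)$.

**Block-Wise Reconstruction.** As in Ferret, the parameters may be split into $L$ blocks. Block $l$ has a radius $D_l$ and $K_l\ge1$ bases supported on it, with $\sum_lD_l^2=D^2$ and $\sum_lK_l=K$. Steps ② and ③ run on each block with $K_l$, $\lambda_l=D_l/\eta$ and $\nu_l^2=\pi D_l^2/(2K_l)$. The matrix $\Sigma$ equals $\nu_lI$ on block $l$. Sec. 3.1 is the case $L=1$.

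## 4 Theoretical Analyses and Insights

We analyze reconstruction in Sec. 4.1, convergence in Sec. 4.2, optimality in Sec. 4.3 and scalability in Sec. 4.4. Proofs are in Appx. B.

### 4.1 Reconstruction Analysis

In Lemmas 1 and 2, we condition on everything before Step ② of round $r$.

**Lemma 1 (Exact Aggregation).** *For a basis $v_k$ in block $l$, the server's average is $\langle v_k,m_r\rangle+\lambda_l\xi_k$. The $\xi_k$ are standard Gaussians, independent of each other and of the bases. Client $i$ spends $O\big(\log(2+\|m_r^{(i)}\|/(\lambda_l\sqrt N))\big)$ expected bits on this basis.*

Define the potential $\Psi(m)=\sum_lD_l\sqrt{\|m_{[l]}\|^2+\lambda_l^2}$, where $m_{[l]}$ denotes block $l$ of $m$.

**Lemma 2 (Reconstruction Error).** *We have $\mathbb E q_r=z_r:=-\nabla\Psi(m_r)$ and $\|z_r\|\le D$. For every convex $C^2$ function $\varphi$ with bounded Hessian,*

$$\mathbb E\langle\nabla\varphi(q_r),\,q_r-z_r\rangle\le\mathbb E\operatorname{tr}\big(\Sigma^2\nabla^2\varphi(q_r)\big).$$

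Thus taking signs performs a dual-averaging step in expectation. The error has norm of order $D\sqrt{d/K}$, but its cost is only a Hessian trace. To pay for that trace, define

$$F(w,s)=\mathbb E\,\mathcal L(w+s\Sigma Z),\qquad \Lambda(w,s)=\operatorname{tr}\big(\Sigma^2\nabla^2F(w,s)\big)\ge0 .$$

Derivatives are in $w$, and we read $s\Lambda(w,s)$ as $0$ when $s=0$.

**Lemma 3 (Curvature Credit).** *For all $w,w'$ and $s,s'\ge0$,*

$$F(w',s')\ge F(w,s)+\langle\nabla F(w,s),w'-w\rangle+(s'-s)\,s\Lambda(w,s)+\frac{\|\nabla F(w',s')-\nabla F(w,s)\|^2}{2\beta}.$$

Comparing an iterate with a *noisier* copy of $u$ therefore gains a multiple of the Hessian trace at the iterate. This is the same quantity that Lemma 2 charges.

### 4.2 Convergence Analysis

**Theorem 1 (Convergence).** *For every $u$ with $\|u_{[l]}\|\le D_l$ for all $l$,*

$$\mathbb E\mathcal L(w_R)\le\sum_{r=1}^R\frac r{A_R}\,\mathbb E\mathcal L\Big(u+\frac{4}{\sqrt r}\Sigma Z\Big)+\frac{31\beta D^2}{R^2}+\frac{30\beta D^2}{NTR}+\frac{7\sigma D}{\sqrt{NTR}}. \tag{4}$$

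*In particular, if $L=1$, $NT\ge R$ and $u$ is $\tau$-flat, then*

$$\mathbb E\mathcal L(w_R)-\mathcal L(u)\le\frac{61\beta D^2}{R^2}+\frac{7\sigma D}{\sqrt{NTR}}+\frac{26\,\tau D^2}{KR}. \tag{5}$$

*In this case each client receives $KR$ bits and sends $O\big(KR\log(2+\frac{R^2(G+\sigma)}{\beta D\sqrt N})\big)$ bits in expectation.*

Thm. 1 has three consequences.

*(a)* Compression contributes a separate term and multiplies neither of the other two. That term depends only on the total $KR$, so a longer run can use fewer bits per round.

*(b)* Excess loss $\epsilon$ is reached with $R=O(1+\sqrt{\beta D^2/\epsilon})$ rounds, $O(NR+R^2+\sigma^2D^2/\epsilon^2)$ gradients in total, and $O(R+\tau D^2/\epsilon)$ broadcast bits.

*(c)* Heterogeneity has no effect on the error.

### 4.3 Optimality Analysis

Below, $c$ and $C$ are positive absolute constants. Worst cases are over the instances of Sec. 2 with $G=2\beta D\sqrt N$, in a sufficiently large dimension, and the server outputs the model. In Thms. 2 and 3, clients may know their own losses exactly and compute without limit.

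**Theorem 2 (Bits).** *Let $B\ge1$. Suppose a protocol, with any number of rounds, satisfies one of the following on every instance:*

*(i) the clients upload at most $NB$ expected bits in total;*

*(ii) the output is determined by the shared randomness and $B$ broadcast bits.*

*Then its worst-case excess loss is at least $c\min\{\beta,\tau/B\}D^2$. In case (ii), this holds even for identical clients.*

**Theorem 3 (Rounds).** *Let $N\ge2$, $B\ge1$ and $\tau\ge C\beta R\log(2NRB)$. Every $R$-round protocol that uploads at most $NB$ expected bits has worst-case excess loss at least $c\beta D^2/R^2$.*

Equivalently, error below $c\beta D^2/R^2$ requires $B\ge e^{\tau/(C\beta R)}/(2NR)$. No assumption is made on the form of the messages or iterates.

**Corollary 1 (Minimax Rate).** *Assume the conditions of Thm. 3, together with $KR\ge\tau/\beta$ and $\sigma\le\beta D\sqrt{NTR}$. Consider $R$-round protocols that access the losses through $T$ stochastic gradients per client per round, upload at most $NB$ expected bits, and specify their output with $KR$ broadcast bits. Every such protocol has worst-case excess loss*

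$$\Omega\!\left(\frac{\beta D^2}{R^2}+\frac{\sigma D}{\sqrt{NTR}}+\frac{\tau D^2}{KR}\right).$$

*Stoat attains this rate whenever $NT\ge R$ and $B$ covers its upload.*

**Remark 1.** Some assumption beyond smoothness is necessary, and Thm. 4 of Shu et al. (2025) makes none. Take $\mathcal L(w)=\frac\beta2\|w-y\|^2$ with $y$ uniform on the unit sphere. Ferret's iterates lie in the span of $NKR$ vectors that are independent of $y$. Hence $\mathbb E\min_r\|\nabla\mathcal L(w_r)\|^2\ge\beta^2(1-NKR/d)$, which contradicts a dimension-free rate. Their proof treats the reconstruction as norm-preserving in mean square, whereas it multiplies the mean squared norm by about $d/K$.

### 4.4 Scalability and Beyond

The table compares guarantees for smooth convex losses with exact gradients, omitting constants and logarithms.

| Method | Further assumption | Rounds | Total scalars per client |
|---|---|---|---|
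| Uncompressed Nesterov | None | $\sqrt{\beta D^2/\epsilon}$ | $d\sqrt{\beta D^2/\epsilon}$ |
| CORE-GD | $\nabla^2\mathcal L\preceq\mathbf A$ everywhere | $\beta D^2/\epsilon$ | $\operatorname{tr}(\mathbf A)D^2/\epsilon$ |
| **Stoat** | One $\tau$-flat solution | $\sqrt{\beta D^2/\epsilon}$ | $\tau D^2/\epsilon+\sqrt{\beta D^2/\epsilon}$ |

**Computation Per Round.** Dense bases take $O(Kd)$ time. Blocks remove the dependence on $K$ at a logarithmic cost in the error.

**Proposition 1 (Block-Wise Speedup).** *Let $K\le d$ be powers of two and $\delta\in(0,1)$. Apply a shared randomized Hadamard rotation. Use $K$ equal blocks with $K_l=1$ and $D_l=D'/\sqrt K$, where $D'=2D\sqrt{\ln(2K/\delta)}$. Projection and reconstruction then take $O(d\log d)$ time per client per round. If $NT\ge R$ and $u$ is $\tau$-flat with $\|u\|\le D$, then with probability at least $1-\delta$ over the rotation, (5) holds with $D'$ in place of $D$.*

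**Allocation of Bases.** When layers differ in sensitivity, the bases should follow both the size of the update and the flatness.

**Proposition 2 (Block-Wise Error).** *Suppose that adding independent $\mathcal N(0,t_l^2I)$ noise to each block $l$ of $u$ raises the expected loss by at most $\frac12\sum_l\tau_lt_l^2$, for all $(t_l)$. Then the sum in (4) is at most $\mathcal L(u)+\frac{26}R\sum_l\tau_lD_l^2/K_l$. Up to integer rounding, this is minimized by $K_l\propto D_l\sqrt{\tau_l}$.*

**Privacy.** Shu et al. leave a privacy analysis to future work. For Stoat, Lemma 1 already supplies a Gaussian mechanism. The guarantee below assumes a trusted server, with uploads and quantizer randomness hidden from the observer.

**Proposition 3 (Privacy).** *Let $L=1$. Suppose each stochastic gradient has norm at most $G$ and is computed from a data record used only once. Let $\ell=\ln(1/\delta)$ and $0<\varepsilon_p\le\ell$. Increase $1/\eta$ by $17RG\sqrt{\ell(KR+\ell)}/(\varepsilon_pNTD)$. Then the bases and all broadcasts are jointly $(\varepsilon_p,\delta)$-differentially private, and the bound (4) increases by at most*

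$$\frac{34\,GD\sqrt{\ell(KR+\ell)}}{\varepsilon_p\,NTR}.$$

This is the usual privacy term of convex optimization (Bassily et al., 2019), with $d$ replaced by $KR+\ell$.

## 5 Conclusion

For convex losses with a flat solution, federated training can keep the optimal uncompressed rate while communicating little more than a description of its result. Convexity covers linearized fine-tuning but not the full LLM objective. Stoat also requires full participation and a stored momentum at each client, and we report no experiments. The optimal round complexity when $\tau/\beta$ is below the threshold of Thm. 3 is not determined here.

## Appendix A. Related Work

**Federated Learning with Shared Randomness.** FedKSeed (Qin et al., 2024) and Ferret communicate seeds and scalars. CORE (Yue et al., 2023) is the closest theory. Its accelerated method treats linear regression, at a cost governed by the sum of the square roots of the Hessian eigenvalues. DeComFL (Li et al., 2025) proves nonconvex rates under low effective rank along the trajectory. Omiya et al. (2026) accelerate shared-sketch methods under matrix smoothness. These methods all sketch gradients or local updates.

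**Federated Learning with Gradient Compression.** Accelerated methods such as CANITA (Li and Richtárik, 2021) have round bounds that grow with the compressor's variance, which is of order $d/K$ here. Double momentum removes this variance from the leading statistical term (arXiv:2612.32490). Yang et al. (2026) combine compression with anytime online-to-batch conversion. Arjevani and Shamir (2015) prove the accelerated round lower bound under a structural restriction on local computation. Thm. 3 replaces that restriction with a bit budget, using pointer chasing (Nisan and Wigderson, 1993; Yehudayoff, 2020).

**Techniques.** Acceleration through iterate averaging and optimistic online learning is due to Cutkosky (2019), Kavis et al. (2019) and Joulani et al. (2020). The optimal stochastic rate is due to Lan (2012). Duchi et al. (2012) use Gaussian smoothing with a decreasing radius, and Diakonikolas and Guzmán (2024) exploit that its bias matters only at the optimum. Joint convexity in location and scale is known in variational inference (Challis and Barber, 2013). The link between weight noise and description length goes back to Hinton and van Camp (1993). Our new steps are the combination of private momentum with a sketched averaged iterate, and the cancellation between Lemmas 2 and 3.

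## Appendix B. Proofs

### B.1 Proof of Lemma 1

Given $a$ and $\gamma$, the decoding error is uniform on $[-\gamma/2,\gamma/2]$. A coordinate of a uniform point on the sphere in $\mathbb R^3$ is uniform on $[-1,1]$, so $\chi\cdot\mathrm{Unif}[-1,1]$ is standard Gaussian. The error is therefore $\mathcal N(0,N\lambda_l^2)$ for every $a$. Averaging $N$ independent errors gives the first claim.

The code length is $O(1+\log(1+|a|/\gamma))$. The second claim follows from Jensen's inequality, $\mathbb E|a|\le\|m_r^{(i)}\|$ and $\mathbb E\chi^{-1}<\infty$. ∎

### B.2 Proof of Lemma 2

Fix one basis $v$ in block $l$, with sign $b$. Write $m$ for block $l$ of $m_r$, and put $X=bv$. Let $\phi$ be the standard Gaussian density on the block and $\Phi$ the normal distribution function. By Lemma 1, $X$ has density $2\phi(x)\Phi(\langle x,m\rangle/\lambda_l)$. Regressing $v$ on the Gaussian variable $\langle v,m\rangle+\lambda_l\xi$ gives

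$$\mathbb EX=\sqrt{2/\pi}\;\frac{m}{\sqrt{\|m\|^2+\lambda_l^2}}.$$

Substituting into (3) yields $\mathbb Eq_r=-\nabla\Psi(m_r)$. Block $l$ of this vector has norm at most $D_l$.

Choose orthonormal coordinates on the block with the first axis along $m$. The coordinates of $X$ are independent. Since $\Phi$ is log-concave, each coordinate $Y$ has a density $e^{-V}$ with $V''\ge1$. The function $V'(y)-(y-\mathbb EY)$ is therefore nondecreasing, and it has mean zero. For nondecreasing Lipschitz $a$, Chebyshev's association inequality and integration by parts give

$$\mathbb E[(Y-\mathbb EY)a(Y)]\le\mathbb E[V'(Y)a(Y)]=\mathbb E\,a'(Y).$$

Apply this to each partial derivative of a convex $C^2$ function $\psi$ with bounded Hessian, conditioning on the other coordinates. We obtain

$$\mathbb E\langle\nabla\psi(X),X-\mathbb EX\rangle\le\mathbb E\operatorname{tr}\nabla^2\psi(X).$$

The vectors $b_kv_k$ are independent. Condition on all but one, and take $\psi$ to be $\varphi(q_r)$ as a function of the remaining vector. That vector contributes at most $(\nu_l^2/K_l)\,\mathbb E\operatorname{tr}_l\nabla^2\varphi(q_r)$ to the left side of the lemma, where $\operatorname{tr}_l$ is the trace over block $l$. Summing over all bases proves the claim. ∎

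### B.3 Proof of Lemma 3

A convex $\beta$-smooth function satisfies

$$\mathcal L(y)\ge\mathcal L(x)+\langle\nabla\mathcal L(x),y-x\rangle+\tfrac1{2\beta}\|\nabla\mathcal L(y)-\nabla\mathcal L(x)\|^2. \tag{6}$$

Take $x=w+s\Sigma Z$ and $y=w'+s'\Sigma Z$ with the same $Z$, and average. Gaussian integration by parts gives $\mathbb E\langle\nabla\mathcal L(x),\Sigma Z\rangle=s\Lambda(w,s)$. Jensen's inequality handles the last term. ∎

### B.4 Proof of Thm. 1

Put $n=NT$, and write $F_r$, $h_r$ and $\Lambda_r$ for $F$, $\nabla F$ and $\Lambda$ at $(w_r,s_r)$. For the analysis only, define $g_R$ by one more execution of Step ①. Given everything up to the formation of $w_r$, the mean of $g_r$ is $h_r$.

**Cancelling the reconstruction error.** Apply Lemma 3 at $(w_r,s_r)$ twice: toward $(w_{r-1},s_{r-1})$ with weight $A_{r-1}$, and toward $(u,4s_r)$ with weight $r$. We have $A_{r-1}(s_{r-1}-s_r)\ge0$, including for $r=1$ because $A_0=0$. We also have $r(4s_r-s_r)s_r=3$. Using (3),

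$$A_rF_r-A_{r-1}F_{r-1}-rF(u,4s_r)\le r\langle h_r,q_r-u\rangle-3\Lambda_r-\frac{A_{r-1}}{2\beta}\|h_r-h_{r-1}\|^2.$$

Lemma 2, applied to $\varphi(q)=F\big((A_{r-1}w_{r-1}+rq)/A_r,\;s_r\big)$, gives

$$\mathbb E\langle h_r,q_r-z_r\rangle\le\frac r{A_r}\,\mathbb E\Lambda_r. \tag{7}$$

Now $r^2/A_r\le2$, and $z_r$ is determined before $g_r$ is drawn. Define

$$E=A_R\,\mathbb EF_R-\sum_{r=1}^RrF(u,4s_r).$$

Summing over $r$ yields

$$E\le\mathbb E\sum_{r=1}^R\Big[r\langle g_r,z_r-u\rangle-\Lambda_r-\frac{A_{r-1}}{2\beta}\|h_r-h_{r-1}\|^2\Big]. \tag{8}$$

**Regret.** The potential $\Psi$ is convex and $\eta$-smooth, because $D_l/\lambda_l=\eta$. Let $S_r=\sum_{j=1}^rjg_j$, so that $S_r-m_r=r(g_r-g_{r-1})$. Expand $\Psi$ at $m_r$, using smoothness for $S_r$ and convexity for $S_{r-1}$:

$$\Psi(S_r)-\Psi(S_{r-1})\le-r\langle g_r,z_r\rangle+\tfrac\eta2r^2\|g_r-g_{r-1}\|^2.$$

Moreover, $\Psi(0)=D^2/\eta$ and $-\langle S_R,u\rangle\le\Psi(S_R)$. With $V_r=\mathbb E\|g_r-h_r\|^2$, it follows that

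$$\mathbb E\sum_{r=1}^Rr\langle g_r,z_r-u\rangle\le\frac{D^2}\eta+\frac{3\eta}2\sum_{r=1}^Rr^2\big(\mathbb E\|h_r-h_{r-1}\|^2+V_r+V_{r-1}\big). \tag{9}$$

By (2), $\eta\beta\le1/15$ and $\eta\beta R/n\le1/15$.

**Gradient differences.** For $r\ge2$ we have $r^2\le4A_{r-1}$. Hence $\frac{3\eta}2r^2\le A_{r-1}/(2\beta)$, and these terms of (9) are cancelled by the last term of (8).

For $r=1$, add the two instances of Lemma 3 between $(0,0)$ and $(w_1,s_1)=(q_1,1)$:

$$\beta^{-1}\|h_1-h_0\|^2\le\langle h_1-h_0,q_1\rangle+\Lambda_1.$$

By (7), $\|z_1\|\le D$ and Young's inequality,

$$\mathbb E\langle h_1-h_0,q_1\rangle\le\tfrac1{2\beta}\mathbb E\|h_1-h_0\|^2+\tfrac12\beta D^2+\mathbb E\Lambda_1.$$

Thus $\mathbb E\|h_1-h_0\|^2\le\beta^2D^2+4\beta\,\mathbb E\Lambda_1$. This term contributes at most $\beta D^2/10+\frac25\mathbb E\Lambda_1$ to (9).

**Variance.** The Hessian $H$ of $\mathcal L^{(i)}$ exists almost everywhere and satisfies $H^2\preceq\beta H$. The Gaussian Poincaré inequality therefore bounds the variance of $\nabla\mathcal L^{(i)}(w+s\Sigma Z)$ by

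$$s^2\,\mathbb E\|H\Sigma\|_F^2\le\beta s^2\,\mathbb E\operatorname{tr}(\Sigma^2H).$$

Averaging over independent samples and clients gives

$$V_0\le\frac{\sigma^2}n,\qquad V_r\le\frac{\sigma^2+\beta\,\mathbb E\Lambda_r/r}{n}\quad(r\ge1).$$

Since $r^2+(r+1)^2\le5r^2$, the variance terms contribute to (9) at most

$$\frac{3\eta R^3\sigma^2}n+\frac{15\eta\beta R}{2n}\sum_{r=1}^R\mathbb E\Lambda_r\le\frac{3\eta R^3\sigma^2}n+\frac12\sum_{r=1}^R\mathbb E\Lambda_r.$$

**Conclusion.** Each $\mathbb E\Lambda_r$ has total coefficient at most $\frac25+\frac12<1$ in (9), so (8) absorbs it. We obtain

$$E\le\frac{D^2}\eta+\frac{3\eta R^3\sigma^2}n+\frac{\beta D^2}{10}. \tag{10}$$

The same argument applies to every $\eta$ smaller than the value in (2). Substituting (2), and using $A_R\ge R^2/2$ and $\mathcal L(w_R)\le F_R$, proves (4).

If $L=1$ and $u$ is $\tau$-flat, then $F(u,4s_r)-\mathcal L(u)\le4\pi\tau D^2/(Kr)$. The weighted average of these bounds is $8\pi\tau D^2/(K(R+1))$, which proves (5). The upload bound follows from Lemma 1, Jensen's inequality, $\lambda\ge15\beta D$ and $\mathbb E\|m_r^{(i)}\|\le A_R(G+\sigma)$. ∎

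### B.5 Proof of Thm. 2

Work in dimension $k=\lceil3B\rceil$, since unused coordinates can be appended. Let $\mu=\min\{\beta,\tau/k\}$, let $\Pi$ be the projection onto the ball of radius $D$, and define

$$\varphi(w)=\mu\max_{\|p\|\le D}\big(\langle p,w\rangle-\tfrac12\|p\|^2\big).$$

This function is convex and $\mu$-smooth, with $\nabla\varphi=\mu\Pi$. For $\mathcal L_y(w)=\varphi(w)-\mu\langle y,w\rangle$, every point is $\mu k$-flat, hence $\tau$-flat. If $\|y\|\le D$, then $y$ is a minimizer, and (6) with smoothness $\mu$ gives

$$\mathcal L_y(w)-\mathcal L_y(y)\ge\tfrac\mu2\|\Pi w-y\|^2. \tag{11}$$

**Case (i).** Let $a^2=D^2/(48k)$ and draw independent uniform $x_1,\dots,x_N\in\{\pm1\}^k$. Give client $i$ the loss $\varphi(w)-\mu a\sqrt N\langle x_i,w\rangle$, whose gradient norm is at most $2\beta D\sqrt N$. The average loss is $\mathcal L_y$ with $y=aN^{-1/2}\sum_ix_i$.

Condition on all random coins, and let $M$ be the transcript of uploads. The inputs consistent with a given transcript form a product set, so the $x_i$ remain independent given $M$.

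For each uniform sign $x_{ij}$, Pinsker's inequality gives $\mathbb E\operatorname{Var}(x_{ij}\mid M)\ge1-2\ln2\cdot I(x_{ij};M)$, with information measured in bits. These mutual informations sum to at most $H(M)$, which is at most the expected length of $M$. Averaging over the coins,

$$\mathbb E\|\Pi\hat w-y\|^2\ge\frac{a^2}N\sum_{i,j}\mathbb E\operatorname{Var}(x_{ij}\mid M)\ge a^2(k-2B\ln2)\ge\frac{ka^2}2.$$

The event $\|y\|>D$ contributes at most $4\mathbb E\|y\|^4/D^2\le12k^2a^4/D^2=ka^2/4$ to the left side. By (11), some instance with $\|y\|\le D$ has excess loss at least $\mu ka^2/8=\mu D^2/384$. Since $k\le4B$, the claim follows.

**Case (ii).** Give every client the loss $\mathcal L_y$ with $y=ax_1$. Apply the same information bound to $x_1$, with $M$ the broadcast string. ∎

### B.6 Proof of Thm. 3

In pointer chasing, Alice and Bob hold independent uniform maps $f_A,f_B:[n]\to[n]$. Let $p_0=1$ and $p_j=\pi_j(p_{j-1})$, where $\pi_j=f_A$ for odd $j$ and $\pi_j=f_B$ for even $j$. We use the following result.

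**Lemma 4 (Yehudayoff, 2020).** *A deterministic protocol with at most $m-1$ alternating messages that computes the parity of $p_m$ with probability at least $2/3$ has worst-case length $\Omega(n/m)-O(m\log n)$.*

**Construction.** Let $m=2R+2$, $h=D/\sqrt m$ and $n=C_1m^3\lceil NB\rceil$, for a large integer constant $C_1$. Compose the last map $\pi_m$ with parity, so that $p_m\in\{0,1\}$.

The variables are arranged in layers. Layer $j$ has variables $x_{j,a}$, with $a\in[n]$ for $1\le j<m$ and $a\in\{0,1\}$ for $j=m$. Layer $0$ consists of the constant $x_{0,1}=h$. Define

$$e_j(x)=\max_a\big(x_{j-1,a}-x_{j,\pi_j(a)}\big)\quad(1\le j\le m),\qquad e_{m+1}(x)=x_{m,0}+x_{m,1}-h.$$

Let $\omega(t)=\beta\max_{0\le p\le h}(pt-p^2/2)$. This function is convex, nondecreasing and $\beta h$-Lipschitz. It satisfies $\omega(t)\le\beta t_+^2/2$, with equality for $t\le h$. Set

$$\mathcal L_A(x)=\min_y\Big\{\frac\beta2\|x-y\|^2+\sum_{j\text{ odd}}\omega(e_j(y))\Big\},$$

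and define $\mathcal L_B$ in the same way with even $j$.

Both functions are Moreau envelopes, so they are convex and $\beta$-smooth. Terms of equal parity involve disjoint layers, so both are $2\beta D$-Lipschitz. Alice knows $\mathcal L_A$ and Bob knows $\mathcal L_B$. Give $\mathcal L_A$ to $\lceil N/2\rceil$ clients and $\mathcal L_B$ to the rest. Each then has weight at least $1/3$ in $\mathcal L$.

**A flat solution.** Let $u_{j,p_j}=h$ for $1\le j\le m$, with all other coordinates zero. Then $\|u\|=D$ and every $e_j(u)\le0$, so $\mathcal L(u)=0=\min\mathcal L$. Also $e_j(u+sZ)\le2s\|Z\|_\infty$. Therefore

$$\mathbb E\mathcal L(u+sZ)\le2\beta(m+1)s^2\,\mathbb E\|Z\|_\infty^2=O\big(\beta m\log(mn)\big)\,s^2.$$

By the assumption on $\tau$, the point $u$ is $\tau$-flat.

**A good model reveals the answer.** Put $t_j=x_{j-1,p_{j-1}}-x_{j,p_j}$ for $j\le m$, and $t_{m+1}=e_{m+1}(x)$. Let $\bar t_j=\min\{(t_j)_+,h\}$.

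For any $y$, let $\rho_j$ be the norm of $x-y$ on the layers used by $e_j$. Then $t_j\le e_j(y)+\sqrt2\rho_j$, so one of the two summands is at least $t_j/2$. In either case,

$$\tfrac\beta2\rho_j^2+\omega(e_j(y))\ge\beta\bar t_j^{\,2}/16.$$

Summing over each parity and minimizing over $y$ gives $\mathcal L(x)\ge\frac\beta{48}\sum_j\bar t_j^{\,2}$.

Suppose $x_{m,p_m}\le x_{m,1-p_m}$. Then $x_{m,p_m}\le(h+t_{m+1})/2$, while $\sum_{j\le m}t_j=h-x_{m,p_m}$. Hence $\sum_j\bar t_j\ge h/2$, and Cauchy–Schwarz gives

$$\mathcal L(x)\ge\epsilon_0:=\frac{\beta D^2}{192\,m(m+1)}.$$

So whenever $\mathcal L(x)<\epsilon_0$, the larger coordinate of the last layer identifies $p_m$.

**Reduction.** Suppose a protocol has excess loss at most $\epsilon_0/10$ on every instance. Alice and Bob simulate their own clients, and both simulate the server. This takes $2R$ messages, plus one to announce the answer.

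Abort after $100NB$ uploaded bits. By Markov's inequality, the answer is correct with probability at least $1-\frac1{10}-\frac1{100}$. Fixing the coins gives a deterministic protocol with the same success probability on uniform inputs. For large $C_1$, this contradicts Lemma 4. ∎

### B.7 Proof of Corollary 1

Thm. 3 gives the first term, and Thm. 2(ii) gives the third.

The second follows from the classical two-point argument. Give every client the one-dimensional loss $\mathcal L_y$ of Appx. B.5, with $y=\pm D$ and $\mu=\sigma/(2D\sqrt{NTR})\le\min\{\beta,\tau\}$. Add $\mathcal N(0,\sigma^2)$ noise to each gradient. The two laws of all observations have KL divergence at most $NTR(2\mu D)^2/(2\sigma^2)=1/2$. For one choice of $y$, we therefore have $\hat wy\le0$ with probability at least $1/4$. By (11), the excess loss is at least $\mu D^2/8$.

The largest of the three lower bounds is at least a third of their sum. The upper bound is (5). ∎

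### B.8 Proofs of Props. 1–3

**Prop. 1.** Let $y$ be $u$ after random sign flips and the normalized Hadamard transform. Each $y_j$ is sub-Gaussian with variance proxy $D^2/d$, so $\mathbb E\exp(dy_j^2/(4D^2))\le\sqrt2$. Jensen's inequality over a block gives $\mathbb E\exp(K\|y_{[l]}\|^2/(4D^2))\le\sqrt2$. By Markov's inequality and a union bound, all blocks satisfy $\|y_{[l]}\|\le D_l$ with probability at least $1-\delta$.

Here $\Sigma^2=\frac{\pi D'^2}{2K}I$, and flatness is invariant under rotation, so (4) gives (5) with $D'$. One basis per block takes $O(d)$ time in total. The two rotations in each round take $O(d\log d)$ time. ∎

**Prop. 2.** The hypothesis gives $F(u,4s_r)-\mathcal L(u)\le\frac{4\pi}r\sum_l\tau_lD_l^2/K_l$. Average with the weights $r/A_R$. By Cauchy–Schwarz,

$$\sum_l\frac{\tau_lD_l^2}{K_l}\ge\frac1K\Big(\sum_lD_l\sqrt{\tau_l}\Big)^2,$$

with equality for the stated allocation. ∎

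**Prop. 3.** Fix the local perturbations. Reveal the pairs $(v_k,\langle v_k,m_r\rangle+\lambda\xi_k)$ in order. The broadcasts are functions of these pairs.

Given the earlier pairs, the iterates are fixed. Replacing one record therefore changes $m_r$ by a vector $e$ with $\|e\|\le4RG/(NT)$. Our choice of $\lambda=D/\eta$ ensures

$$x:=\frac{\|e\|^2}{\lambda^2}\le\frac{\varepsilon_p^2}{18\ell(KR+\ell)}.$$

Take $\alpha=1+2\ell/\varepsilon_p\le3\ell/\varepsilon_p$, so that $\alpha^2x\le1/2$. The Rényi divergence of order $\alpha$ for one pair is

$$\frac1{\alpha-1}\ln\mathbb E\exp\frac{\alpha(\alpha-1)\langle v,e\rangle^2}{2\lambda^2}=-\frac{\ln(1-\alpha(\alpha-1)x)}{2(\alpha-1)}\le\alpha x.$$

Rényi bounds add under adaptive composition, so the $KR$ pairs have total divergence at most $\varepsilon_p/6$. A bound $\kappa$ of order $\alpha$ implies $(\kappa+\ell/(\alpha-1),\delta)$-differential privacy (Mironov, 2017). The privacy parameter is thus at most $\varepsilon_p/6+\varepsilon_p/2\le\varepsilon_p$.

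Finally, increasing $1/\eta$ raises only the first term of (10). Dividing that increase by $A_R\ge R^2/2$ gives the stated bound. ∎
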